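# Fixed Assignment Versus Random Assignment in Multilevel Splitting: Comparing Error Probabilities on the Exponential Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the splitting rule affects the distribution of the fixed effort multilevel splitting estimator, with $N$ particles and $m$ levels. Ma and Blom ranked fixed assignment, residual multinomial splitting, multinomial splitting and multinomial resampling, in this order, by their conditional variance over one level. We prove that, for every Markov model, any event determined by the numbers of successful particles is at most $\exp(12m^2\log^2(N+1))$ times as likely under an earlier rule of this list as under a later one. The order $m^2$ cannot be lowered for $m\le N$.

For fixed $m$, we also compare fixed assignment with all symmetric rules that ignore the particle states and under which two random copies rarely share a parent. Fixed assignment has the best error exponent in this class, up to an arbitrarily small change of the tolerance. If the success probabilities lie in $(0,1)$ and depend on the entrance state at every intermediate level, then for small tolerances it is exponentially better than multinomial splitting and multinomial resampling.

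**Keywords** Multilevel splitting · Interacting particles · Reach probability · Convex order · Large deviations

## 1 Introduction

Safety verification of a stochastic system asks for the probability $\gamma$ that the system reaches an unsafe set within a given time. When $\gamma$ is very small, a standard method is fixed effort multilevel splitting, which Cérou et al. (2006) analysed as an Interacting Particle System (IPS). The unsafe set is the innermost of $m$ nested sets. From each level $N$ particles are simulated, and those that reach the next level are copied until there are $N$ again. The estimate $\bar\gamma$ is the product of the $m$ success fractions.

The user must decide how to share the $N$ copies among the $n$ survivors. Multinomial resampling (MR) draws all copies independently. Multinomial splitting (MS) first gives each survivor one copy, and residual multinomial splitting (RMS) first gives each $\lfloor N/n\rfloor$ copies. Both draw the remainder with replacement. Fixed assignment splitting (FAS) starts like RMS and draws the remainder without replacement.

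Existing comparisons mostly concern variances. Garvels (2000) compared FAS with MR under an independence assumption between levels. Chopin (2004), Douc et al. (2005), Gerber et al. (2019) and Webber (2019) compared one-step or asymptotic variances of resampling schemes. Ma and Blom (2022) proved the ranking FAS, RMS, MS, MR for the conditional variance over one level. Their Theorem 4 asserts the same ranking for the variance of $\bar\gamma$, but this fails in general, because a splitting step also changes the noise produced at later levels. Section 5.3 records an elementary counterexample.

For verification, the quantity of direct interest is the probability that a run gives a wrong answer. Large deviations for particle systems with multinomial resampling go back to Del Moral and Guionnet (1998). We know of no earlier result that ranks the four splitting rules by their error probabilities.

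The objective of this paper is to show that the ranking holds for the whole distribution of the output, on the exponential scale.

- For every model and every $N$, the four rules are ordered on every event of the success counts, up to the factor $\exp(12m^2\log^2(N+1))$ (Theorem 1). This factor is $e^{o(N)}$ when $m=o(\sqrt N/\log N)$. No factor $e^{o(N)}$ is valid for all models when $m$ is of order $\sqrt N$ (Theorem 4).
- For fixed $m$, FAS has the best error exponent among all symmetric and diffuse rules, as defined in Section 2.3, up to an arbitrarily small change of the tolerance (Theorem 2).
- Under a nondegeneracy assumption and for small tolerances, FAS, MS and MR are separated by factors exponential in $N$. Under further conditions on the level probabilities, so is RMS (Theorem 3).

The closest results in spirit are the comparison of sampling with and without replacement by Hoeffding (1963), and the theorem of Pemantle and Peres (1994) that a spherically symmetric tree dominates all trees with the same generation sizes. The first concerns a single sampling step. The second concerns trees fixed in advance, whereas the tree of an IPS depends on the outcomes.

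We remove this dependence by conditioning a branching process, a device of Karlin and McGregor (1964). The main new tool is then a coefficientwise inequality for products of power series (Proposition 3). Related density ratio and divergence bounds are given by Dümbgen and Wellner (2020) and Han and Niles-Weed (2024). Their constants depend on the component laws, which here are arbitrary.

Section 2 defines the algorithm and the rules. Section 3 characterizes the distribution of the output. Section 4 states and proves the comparisons. Section 5 treats geometric Brownian motion, and Section 6 concludes. The propositions are proved in Appendix A.

## 2 IPS Based Reach Probability Estimation

### 2.1 Reach Probability and Levels

Let $\{x_t\}$ be a right-continuous strong Markov process, for instance a multi-dimensional diffusion. Let $D_m\subset\dots\subset D_1$ be closed sets with hitting times $\tau_k$, and let $\gamma=P(\tau_m<T)$. The entrance points $(\tau_k,x_{\tau_k})$ form a Markov chain, killed when $\tau_k\ge T$. We use only this structure.

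A *model* therefore consists of standard Borel spaces $E_0,\dots,E_m$, a probability $\pi_0$ on $E_0$, and sub-Markov kernels $M_k$ from $E_{k-1}$ to $E_k$. We write $q_k(x)=M_k(x,E_k)$ and place the missing mass at a cemetery point $\partial$. The reach probability is $\gamma=\pi_0M_1\cdots M_m1$. When $\gamma>0$, we put

$$\gamma_k=\pi_{k-1}(q_k),\qquad \pi_k=\pi_{k-1}M_k/\gamma_k,\qquad\text{so that}\quad\gamma=\prod_{k=1}^m\gamma_k .$$

In a *type model*, all $E_k$ equal one finite set and $M_k(i,\cdot)=q_k(i)\delta_i$.

### 2.2 IPS Algorithmic Steps

Throughout, $N\ge2$ and $m\ge2$. Draw $N$ independent particles from $\pi_0$. For $k=1,\dots,m$, perform the following steps.

1. *Mutation.* Move the particles independently according to $M_k$.
2. *Selection.* Let $S_k$ be the number of survivors. If $S_k=0$, set all later counts to zero and stop.
3. *Splitting.* If $k<m$, replace survivor $i$ by $K_i$ copies, where $\sum_iK_i=N$.

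The output is $S=(S_1,\dots,S_m)$ and $\bar\gamma=\prod_k(S_k/N)$. We write $P_R$ for probabilities under splitting rule $R$. The *error probability* at tolerance $\varepsilon$ is

$$F_R(\varepsilon)=P_R(|\bar\gamma-\gamma|\ge\varepsilon\gamma).$$

### 2.3 Splitting Rules

A *symmetric rule* specifies, for each level and each $n\le N$, an exchangeable law of $(K_1,\dots,K_n)$ with sum $N$. When $n$ particles survive, $K$ is drawn from this law, independently of their states and of the past.

A sequence of symmetric rules, indexed by $N$, is *diffuse* if, for every $c>0$,

$$N^{-2}\,\mathbb E\sum_iK_i^2\to0\quad\text{uniformly over levels and over } n\ge cN .$$

The left side is the probability that two independently chosen copies have the same parent. For the four rules above it is at most $1/n+1/N$.

A *product rule* is a symmetric rule in which the $K_i$ are independent with a common law $\nu$, conditioned on having sum $N$. The *offspring law* $\nu$ may depend on the level and on $n$. We require it to have mean $N/n$ and to be log-concave on $\{0,\dots,N\}$, which includes that its support is an interval.

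Recall that $\nu\le_{cx}\nu'$ means $\nu(\phi)\le\nu'(\phi)$ for all convex $\phi$. For product rules we write $R\le_{cx}R'$ if their offspring laws are so ordered at every level and for every $n$.

**Proposition 1:** *FAS, RMS, MS and MR are product rules, with*

$$\mathrm{FAS}\le_{cx}\mathrm{RMS}\le_{cx}\mathrm{MS}\le_{cx}\mathrm{MR}.$$

*Moreover, $\mathrm{FAS}\le_{cx}R$ for every product rule $R$, and every offspring law satisfies $\nu^{*n}(N)\ge(N+1)^{-2}$.*

**Proof:** See Appendix A.

## 3 Distribution Characterizations

### 3.1 IPS as a Conditioned Branching Process

Write $\hat\nu(w)=\sum_j\nu(j)w^j$, and let $[z^t]f$ be the coefficient of $z^t$ in a power series $f$.

Fix $s\in\{0,\dots,N\}^m$ with $s_1,\dots,s_{m-1}\ge1$. Suppose that when $S_k=s_k$, the rule draws independent variables with some law $\nu_k$ on the nonnegative integers, conditioned on having sum $N$. Put $c_k=\nu_k^{*s_k}(N)>0$. Define power series in $y_1,\dots,y_m,z_1,\dots,z_{m-1}$ by $v_m=y_m$ and

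$$u_{k-1}=1-q_k+M_kv_k,\qquad v_k=y_k\,\hat\nu_k(z_ku_k)\quad(k<m),\qquad \Phi=\pi_0(u_0).\tag{1}$$

**Proposition 2:** *Let $1\le k<m$. Given the history up to the survivors $x_1,\dots,x_{s_k}$ at level $k$, the probability that $S_l=s_l$ for all $l>k$ equals*

$$\frac1{c_k\cdots c_{m-1}}\Big[\prod_{l=k}^{m-1}z_l^N\,y_{l+1}^{s_{l+1}}\Big]\prod_{i=1}^{s_k}\hat\nu_k\big(z_ku_k(x_i)\big).\tag{2}$$

*Furthermore,*

$$P(S=s)=\frac1{c_1\cdots c_{m-1}}\,\big[y^s z_1^N\cdots z_{m-1}^N\big]\,\Phi^N .\tag{3}$$

**Proof:** See Appendix A.

### 3.2 A Coefficientwise Convex Order Inequality

Convex order gives $\hat\nu(w)\le\hat\nu'(w)$ for every number $w>0$. To use (2), we need a comparison of individual coefficients.

**Proposition 3:** *Let $\nu\le_{cx}\nu'$ be laws on $\{0,\dots,N\}$, with $\nu'$ unimodal. Let $g_1,\dots,g_n$, $n\le N$, be power series in $d$ variables with nonnegative coefficients. For a multi-index $t$, put $V=\prod_{j=1}^d(t_j+1)$. Then*

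$$[z^t]\prod_{i=1}^n\hat\nu(g_i)\le e\,V^{\ell}\,[z^t]\prod_{i=1}^n\hat\nu'(g_i),\qquad \ell=\Big\lceil\frac{3\log N}{\log(4/3)}\Big\rceil .\tag{4}$$

**Proof:** See Appendix A.

The factor in (4) does not depend on the $g_i$. This is why Theorem 1 needs no assumption on the model.

### 3.3 Symmetric Rules as Randomizations of FAS

Call an integer vector *balanced* if its entries differ by at most one. FAS draws a uniformly random balanced vector with sum $N$.

**Proposition 4:** *Fix a symmetric rule $R$, a level and $n\le N$. There is a permutation-equivariant random map from balanced vectors $K^1$ of length $n$ and sum $N$ to vectors $K$, with the following properties. The multiset of entries of $K$ has the law prescribed by $R$, and for all $\phi\in[-1,1]^n$,*

$$\mathbb E[K\mid K^1]=K^1,\qquad \operatorname{Var}\Big(\sum_iK_i\phi_i\,\Big|\,K^1\Big)\le3\,\mathbb E_R\sum_iK_i^2 .$$

**Proof:** See Appendix A.

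## 4 Comparison of Error Probabilities

This section contains four theorems. Theorem 1 compares product rules at every $N$. Theorem 2 compares FAS with general symmetric rules. Theorem 3 gives conditions for strict inequality, and Theorem 4 bounds the factor in Theorem 1 from below.

**Theorem 1:** *Let $R\le_{cx}R'$ be product rules. For every model and every $A\subset\{0,\dots,N\}^m$,*

$$P_R(S\in A)\le\exp\big(12m^2\log^2(N+1)\big)\,P_{R'}(S\in A).\tag{5}$$

*In particular, (5) holds whenever $R$ precedes $R'$ in the list FAS, RMS, MS, MR. It also holds for $R=\mathrm{FAS}$ and any product rule $R'$.*

The theorem covers underestimation, overestimation and extinction. The model and the event may depend on $N$ in any way.

**Theorem 2:** *For every $m$ and $\delta\in(0,1)$ there is $\kappa>0$ with the following property. Let $R$ be a symmetric rule with $\mathbb E\sum_iK_i^2\le\kappa N^2$ at every level and for every $n\ge\delta N/4$. Then, for every model and every $A\subset[0,1]$,*

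$$P_{\rm FAS}(\bar\gamma\in A)\le2(N+1)^{2m}\,P_R\big(\operatorname{dist}(\bar\gamma,A)\le\delta\big)^{1-\delta}.\tag{6}$$

*Consequently, for every fixed model with $\gamma>0$, every diffuse sequence of symmetric rules and all $0<\varepsilon'<\varepsilon$,*

$$\limsup_{N\to\infty}\frac1N\log F_{\rm FAS}(\varepsilon)\le\limsup_{N\to\infty}\frac1N\log F_R(\varepsilon'),\tag{7}$$

*and likewise for $\liminf$.*

To state the next result, let $p\in(0,1)^m$ and $\alpha_k=\lfloor1/p_k\rfloor$. Define $\Phi_R(p;y,z)$ by (1) with the following laws.

| $R$ | $\nu_k$ |
|---|---|
| FAS | $\alpha_k+\mathrm{Bernoulli}(1/p_k-\alpha_k)$ |
| RMS | $\alpha_k+\mathrm{Poisson}(1/p_k-\alpha_k)$ |
| MS | $1+\mathrm{Poisson}(1/p_k-1)$ |
| MR | $\mathrm{Poisson}(1/p_k)$ |

Put

$$I_R(p)=\sup_{y,z>0}\Big\{\sum_{k=1}^mp_k\log y_k+\sum_{k=1}^{m-1}\log z_k-\log\Phi_R(p;y,z)\Big\}.\tag{8}$$

We call MS and MR *regular*. We call FAS and RMS regular if none of $1/\gamma_1,\dots,1/\gamma_{m-1}$ is an integer.

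**Theorem 3:** *Fix a model in which $0<q_k(x)<1$ for all $k$ and $x$, and in which $q_{k+1}$ is not $\pi_k$-almost surely constant for any $1\le k<m$. There is a closed cube $U$ centred at $p^\circ=(\gamma_1,\dots,\gamma_m)$ such that the following holds for all sufficiently small $\varepsilon>0$, with $U_\varepsilon=\{p\in U:|\prod_kp_k-\gamma|\ge\varepsilon\gamma\}$.*

*(i) For each regular rule $R$, $\ \lim_N-\frac1N\log F_R(\varepsilon)=\min_{U_\varepsilon}I_R>0$.*

*(ii) The ratio $F_R(\varepsilon)/F_{R'}(\varepsilon)$ tends to zero exponentially in $N$ for the following pairs $(R,R')$:*

- *(FAS, MS) and (MS, MR);*
- *(RMS, MS), if $\gamma_k<1/2$ for all $k<m$;*
- *(FAS, RMS), if these rules are regular.*

**Theorem 4:** *(a) For $m\le N$ there are a type model and an outcome $s$ such that*

$$P_R(S=s)>e^{m^2/8-m}\,P_{\rm MR}(S=s)\qquad\text{for } R=\mathrm{FAS},\mathrm{RMS},\mathrm{MS}.$$

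*(b) If $2^{m-1}$ divides $N$, there are a type model and an outcome $s$ such that*

$$P_{\rm FAS}(S=s)>c(m)\,N^{(m-1)/2}\,P_{\rm MR}(S=s),$$

*where $c(m)>0$ depends only on $m$.*

**Proof of Theorem 1:** It suffices to treat $A=\{s\}$. If $s$ contains a zero, we discard the levels after the first one. So assume $s_1,\dots,s_{m-1}\ge1$.

Change $R$ into $R'$ one level at a time. The change at level $k$ does not affect the law of the history up to the survivors at level $k$. Nor does it affect $u_k$, which involves only later offspring laws. In (2), only $\nu_k$ and $c_k$ change, say to $\nu_k'$ and $c_k'$.

Proposition 1 gives $c_k'/c_k\le(N+1)^2$. Apply Proposition 3 with $g_i=z_ku_k(x_i)$. The monomial in (2) has $2(m-k)$ exponents, each at most $N$. Hence (2) before the change is at most $e(N+1)^{2+2(m-k)\ell}$ times (2) after the change, whatever the states $x_i$. Integrating over the history gives the same bound for $P(S=s)$.

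Put $\lambda=\log(N+1)>1$, so that $\ell\le12\lambda$. The logarithm of the product of the $m-1$ factors is

$$(m-1)(1+2\lambda)+m(m-1)\ell\lambda\le(m-1)(3+12m)\lambda^2\le12m^2\lambda^2 .$$

The special cases follow from Proposition 1. **Q.E.D.**

**Proof of Theorem 2:** We steer a run of $R$ so that it imitates a conditioned run of FAS, at essentially the same cost in relative entropy $H$. This use of entropy and controlled processes follows Dupuis and Ellis (1997).

*Step 1: reduction.* Stop the count sequence at the first level $h$ with $S_h<\delta N/2$, or at $h=m$ if there is none. There are at most $(N+1)^m$ stopped sequences. Fix one, $s=(s_1,\dots,s_h)$, that occurs together with $\bar\gamma\in A$ with positive FAS probability. Let $P_{\rm FAS}(s)$ be its probability, and put

$$G=\{|S_k-s_k|\le\delta N/(4m)\ \text{ for all } k\le h\}.$$

On $G$ we have $\operatorname{dist}(\bar\gamma,A)\le\delta$. Indeed, if $h=m$, then $\prod_k(s_k/N)\in A$. If $h<m$, then $A$ meets $[0,\delta/2]$ and $\bar\gamma\le\delta$ on $G$. So it suffices to prove

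$$P_{\rm FAS}(s)\le2(N+1)^mP_R(G)^{1-\delta}.\tag{9}$$

*Step 2: the controls.* Let $\bar P$ be the law of the FAS run up to level $h$, conditioned on $s$. Under $\bar P$, choose uniformly one of the particles entering mutation $k$. Let $\eta_{k-1}$ be the law of its state, and let $\bar M_k(x,\cdot)$ be the conditional law of its outcome in $E_k\cup\{\partial\}$ given that state.

For $k<h$, write $N=\alpha_ks_k+r_k$ with $0\le r_k<s_k$. Let $\tilde\eta_k$ be the law of a uniformly chosen survivor at level $k$. Let $f_k(x)$ be the conditional probability, given its state, that it receives $\alpha_k+1$ copies. Counting particles gives, on $E_k$,

$$N\eta_{k-1}\bar M_k=s_k\tilde\eta_k,\qquad N\eta_k=s_k(\alpha_k+f_k)\tilde\eta_k .\tag{10}$$

Put $a_k(x)=H(\bar M_k(x,\cdot)\mid M_k(x,\cdot))$ and $b_k(x)=H(\mathrm{Ber}(f_k(x))\mid\mathrm{Ber}(r_k/s_k))$. We claim that

$$\mathcal H:=N H(\eta_0\mid\pi_0)+\sum_{k\le h}N\eta_{k-1}(a_k)+\sum_{k<h}s_k\tilde\eta_k(b_k)\le-\log P_{\rm FAS}(s)+m\log(N+1).\tag{11}$$

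To see this, expand $H(\bar P\mid P_{\rm FAS})=-\log P_{\rm FAS}(s)$ by the chain rule. In the initial step and the mutation steps, the reference law is a product. In a splitting step it is $\mathrm{Ber}(r_k/s_k)^{\otimes s_k}$ conditioned on having sum $r_k$. That sum is the binomial mode, so removing the conditioning increases the entropy by at most $\log(N+1)$.

Entropy relative to a product is at least the sum of the marginal relative entropies. By convexity, that sum can only decrease when we average over the particle index and the past, given the state of the particle. This proves (11).

*Step 3: a steered run of $R$.* Start with $N$ independent particles from $\eta_0$, all *marked*. Marked particles move by $\bar M_k$ and unmarked particles by $M_k$. At a level $k<h$ with at least one survivor, split as follows.

1. Draw independently $K_i^0=\alpha_k+B_i$. Here $B_i\sim\mathrm{Ber}(f_k(x_i))$ if survivor $i$ is marked, and $B_i\sim\mathrm{Ber}(r_k/s_k)$ otherwise.
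2. While the sum is below $N$, add one to a uniformly chosen smallest entry. While it is above $N$, subtract one from a uniformly chosen largest entry. The result $K^1$ is balanced, and $\sum_i|K_i^1-K_i^0|=|N-\sum_iK_i^0|$.
3. Obtain the numbers of copies $K$ from $K^1$ by Proposition 4.
4. Mark each copy of a marked survivor $i$ independently with probability $\min(1,K_i^0/K_i^1)$. Leave all other copies unmarked.

Call the resulting law $\tilde P$. Let $P^0$ be the law of the same procedure started from $\pi_0$, with every particle using $M_k$ and $\mathrm{Ber}(r_k/s_k)$ regardless of its mark. Under $P^0$, given the past, $K$ is exchangeable and its multiset has the law prescribed by $R$. Thus $P^0(G)=P_R(G)$.

Under $\tilde P$, a marked survivor at $x_i$ has on average $\mathbb E\min(K_i^0,K_i^1)\le\alpha_k+f_k(x_i)$ marked copies. By (10) and induction, the mean measure of marked survivors is at most $s_k\tilde\eta_k$, and that of marked copies is at most $N\eta_k$. Only marked particles contribute entropy, so the chain rule gives

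$$H(\tilde P\mid P^0)\le\mathcal H .\tag{12}$$

*Step 4: the steered run follows $s$.* Expectations are now under $\tilde P$, and constants in $O(\cdot)$ depend only on $m$ and $\delta$. Since $\sum_iK_i^2\ge N$, we have $1/N\le\kappa$. Let $\mu_k$ be $1/N$ times the point measure of the marked copies at level $k$, and put

$$e_k=\sup_{|\phi|\le1}\mathbb E|\mu_k(\phi)-\eta_k(\phi)| .$$

Then $e_0\le\sqrt\kappa$. Suppose $e_{k-1}=O(\sqrt\kappa)$. Taking $\phi=1$ shows that the expected fraction of unmarked particles is $O(\sqrt\kappa)$. The mutations are conditionally independent, so

$$\mathbb E|S_k-s_k|=O(N\sqrt\kappa).\tag{13}$$

If $k<h$, then $\alpha_k\le2/\delta$. Conditional independence of the mutations and of the $B_i$, together with (10), gives uniformly in $|\phi|\le1$

$$\mathbb E\Big|\frac1N\sum_{i\text{ marked}}K_i^0\phi(x_i)-\eta_k(\phi)\Big|=O(\sqrt\kappa).\tag{14}$$

In particular, $\mathbb E|N-\sum_iK_i^0|=O(N\sqrt\kappa)$. So (14) remains true with $\min(K_i^0,K_i^1)$ in place of $K_i^0$. The resulting average is the conditional mean of $\mu_k(\phi)$ given everything up to $K^1$.

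On $\{S_k\ge\delta N/4\}$, Proposition 4 bounds the conditional variance by $3\kappa+1/N$. By (13), the complementary event has probability $O(\sqrt\kappa)$. Hence $e_k=O(\sqrt\kappa)$, and (13) holds for all $k\le h$.

For small $\kappa$ we thus have $\tilde P(G)\ge1-\delta$. Applying the data processing inequality to the indicator of $G$ gives

$$\tilde P(G)\log\frac1{P^0(G)}\le H(\tilde P\mid P^0)+\log2 .$$

With (11) and (12) this proves (9), and hence (6). For (7), take $A=\{x\in[0,1]:|x-\gamma|\ge\varepsilon\gamma\}$ and $\delta\le(\varepsilon-\varepsilon')\gamma$. Then let $N\to\infty$ and $\delta\to0$. **Q.E.D.**

**Proof of Theorem 3:** *Step 1: local estimates.* For $p=s/N$, conditioning the laws in the table gives the four rules, and each $c_k$ is at least $1/(3N)$. Since $\Phi_R$ has nonnegative coefficients, (3) yields

$$P_R(S=s)\le(3N)^{m-1}e^{-NI_R(s/N)} .\tag{15}$$

Now let $R$ be regular, and let $X\in\mathbb Z^{2m-1}$ have generating function $\Phi_R(p;\cdot)$. It counts the survivors and the copies at each level in the family of one initial particle. Near $p^\circ$, the function $\Phi_R$ is smooth in all its arguments, and each $\nu_k$ charges two consecutive integers.

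Order the coordinates of $X$ chronologically. Because $0<q_k<1$, for each coordinate there are two possible values of $X$ that agree in all earlier coordinates and differ by one in this coordinate. So the differences of possible values generate $\mathbb Z^{2m-1}$, and the covariance is nonsingular. The same holds for every exponential tilt of $X$.

The mean number of survivors at level $k$ is $\gamma_1\cdots\gamma_k/(p_1\cdots p_{k-1})$, and the mean number of copies is $1/p_k$ times that. Thus the survivor means equal $p$ and the copy means equal $1$ exactly when $p=p^\circ$. It follows that $I_R$ vanishes only at $p^\circ$.

By the implicit function theorem, on a small cube $U$ there is a smooth tilt $(y(p),z(p))$ under which $X$ has survivor means $p$ and copy means $1$. The expression in (8) is concave in $(\log y,\log z)$, so this tilt attains the supremum, and $I_R$ is smooth on $U$.

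The coefficient in (3) is $e^{-NI_R(p)}$ times the probability that a sum of $N$ independent tilted copies of $X$ equals its mean. By the lattice local limit theorem (Bhattacharya and Ranga Rao 1976, Sect. 22), this probability is

$$(1+o(1))(2\pi N)^{-(2m-1)/2}(\det\Sigma_p)^{-1/2},$$

where $\Sigma_p$ is the tilted covariance. The Fourier proof of that theorem is uniform on the compact set $U$, since the third moments are bounded and the covariances and characteristic functions are continuous in $p$. Hence

$$\log P_R(S=s)=-NI_R(s/N)+O(\log N),\qquad\text{uniformly for } s/N\in U.\tag{16}$$

*Step 2: proof of (i).* Under MR, the outcomes of a mutation step are independent and identically distributed given the previous survivors. Apply Hoeffding's inequality inductively in $k$. It shows that $S_k/N$, and the survivors' average of any fixed bounded function, are within any fixed distance of their limits except with exponentially small probability. Theorem 1 then gives $c>0$ such that, for all four rules and large $N$,

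$$P_R(S/N\notin U)\le e^{-cN}.\tag{17}$$

For regular $R$, the number $J_R=\min_{U_\varepsilon}I_R$ is positive and tends to zero with $\varepsilon$. Take $\varepsilon$ so small that $J_R<c$ and $J_R<\min_{\partial U}I_R$. Every minimizer is then interior to $U$. Rounding all its coordinates up, or all down, approximates it by points $s/N\in U_\varepsilon$. Now (16) and (17) prove (i).

*Step 3: proof of (ii).* In each listed pair, $R'$ is regular. For the pair (RMS, MS), choose $U$ so that $p_k<1/2$ on $U$ for $k<m$, and replace the RMS laws by $2+\mathrm{Poisson}(1/p_k-2)$. Since $w\le e^{w-1}$, this only increases $\Phi_R$, and (15) remains valid.

In every case $\Phi_R$ is now continuous in $p$. The same elementary inequality shows that the laws of $R$ and $R'$ satisfy

$$\hat\nu_k(w)\le\hat\nu_k'(w)\quad(w>0),\qquad\text{with equality only at } w=1.\tag{18}$$

Evaluate $\Delta(p)=\log\Phi_{R'}-\log\Phi_R$ at the optimal tilt $(y(p),z(p))$ of $R'$. By (1) and (18), $\Delta$ is continuous and nonnegative. By (8), $I_R\ge I_{R'}+\Delta$. In view of (15), (17) and compactness, it remains to show that $\Delta(p)>0$ at every minimizer $p$ of $I_{R'}$ on $U_\varepsilon$.

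Suppose that $\Delta(p)=0$ at such a point. Following the equality through (1) from level $1$ onwards, and using (18), gives $z_ku_k=1$, $\pi_k$-almost surely, for every $1\le k<m$.

Now $u_{m-1}=1+(y_m-1)q_m$, and $q_m$ is not constant. So $y_m=1$, $z_{m-1}=1$ and $v_{m-1}=y_{m-1}$. Repeating this argument backwards gives $y_2=\dots=y_m=1$ and $z_1=\dots=z_{m-1}=1$. Since $I_{R'}(p)>0$, we must have $y_1\ne1$.

At this tilt, $\Phi_{R'}=1+(y_1-1)\gamma_1$ does not depend on $p$. Differentiating (8) therefore gives $\nabla I_{R'}(p)=(\log y_1,0,\dots,0)$. We can then decrease $I_{R'}$ within $U_\varepsilon$ by varying $p_1$ and $p_2$ with $p_1p_2$ fixed. This contradicts minimality. **Q.E.D.**

**Proof of Theorem 4:** (a) Let $j=\lfloor m/2\rfloor$ and $h=m-j$. Take types $0,\dots,j$ with uniform initial law. Type $0$ always survives. Type $i\ge1$ survives each of the first $h$ levels with probability $\theta$, dies surely at level $h+i$, and survives all other levels. Let $s_k=N$ for $k\le h$ and $s_k=N-1$ for $k>h$.

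This outcome requires every type $i\ge1$ to be present in each of the first $h$ mutations. Hence $P_R(S=s)=\theta^{jh}(\beta_R+O(\theta))$ as $\theta\to0$. Only histories with exactly one particle of each type $i\ge1$ in each of these mutations contribute to $\beta_R$. Let $\beta>0$ be the probability that the initial sample has this property.

FAS, RMS and MS leave $N$ survivors unchanged, and they duplicate a uniformly chosen one of $N-1$ survivors. The outcome $s$ follows if they always duplicate a particle of type $0$. Since $j\le N/2$, this gives $\beta_R\ge2^{-j}\beta$.

Under MR, each of the first $h-1$ splittings keeps exactly one particle of each type $i\ge1$ with probability

$$\frac{N!}{(N-j)!\,N^j}\Big(1-\frac jN\Big)^{N-j}\le e^{-j/2}.$$

Therefore $\log(\beta_R/\beta_{\rm MR})\ge j(h-3)/2>m^2/8-m$. It remains to take $\theta$ small.

(b) Let the type be a uniform binary string $(b_2,\dots,b_m)$, with $q_1=1/2$ and $q_k=b_k$ for $k\ge2$. Let $s=(2^{m-1},N/2,\dots,N/2)$. Given $S_1=s_1$, all types occur exactly once with a probability $c(m)>0$. In that case FAS produces $s$ with certainty. Under MR each later count is conditionally binomial, so it equals $N/2$ with probability at most $\binom N{N/2}2^{-N}<N^{-1/2}$. The law of $S_1$ is the same under both rules. **Q.E.D.**

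## 5 Geometric Brownian Motion Examples

Throughout this section $\log X_t=\log X_0+t+W_t$, with $W$ a standard Brownian motion, and paths are simulated without discretization error.

### 5.1 Threshold Levels

Ma and Blom (2022) simulate this process with $X_0=1$, $T=1$ and $D_k=[L_k,\infty)$, choosing the thresholds so that $\gamma_k\approx0.1$. An entrance point is determined by its time $t<T$. The function $q_{k+1}(t)$ is the probability that $\log X$ rises by $\log(L_{k+1}/L_k)$ within time $T-t$. It lies in $(0,1)$ and is strictly decreasing, and $\pi_k$ has a density for $k\ge1$.

Theorem 3 therefore applies. For small tolerances, the error probabilities of FAS and RMS are exponentially smaller than that of MS, which is exponentially smaller than that of MR.

### 5.2 Realizing Type Models

The examples of Theorem 4 can be realized with the same process. In a type model, the law of $S$ is polynomial in the $q_k(i)$. After a small perturbation we may thus assume $0<q_k(i)<1$.

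Start from $\log X_0=i\Lambda$ with the initial probability of type $i$, and take

$$\log D_k=\bigcup_i\Big[\,i\Lambda-b,\ \ i\Lambda+\tfrac12\sum_{l\le k}\log q_l(i)\Big],$$

where $b$ is large enough for all intervals to be nonempty. These sets are closed and nested, and $X_0\notin D_1$ for large $\Lambda$.

The process $\log X$ ever descends by $a$ with probability $e^{-2a}$. A run involves at most $Nm$ path segments. As $\Lambda\to\infty$, the probability that one of them visits an interval of another type before time $T$ tends to zero. If next $T\to\infty$, the descents that occur at all occur before $T$ with probability tending to one.

For fixed $N$, the law of $S$ under each rule therefore converges to its law in the type model. Strict inequalities between probabilities or variances carry over.

### 5.3 The Variance of the Final Estimate

The following example shows that the variances of $\bar\gamma$ need not follow the ranking. Take $m=3$ and two equally likely types, with success probabilities $(1,1,0)$ for type $0$ and $(1,\frac12,\theta)$ for type $1$.

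Let $B$ be the number of particles of type $1$ after the first splitting. Let $Y\sim\mathrm{Bin}(B,\frac12)$ be the number of them that survive level $2$, so that $S_2=N-B+Y$. The second splitting produces on average $NY/S_2$ particles of type $1$. Hence, as $\theta\to0$,

$$\operatorname{Var}\bar\gamma=\frac{\theta}{N^3}\,\mathbb E[S_2Y]+O(\theta^2)=\frac{\theta}{4N^3}\,\mathbb E\big[(2N+1)B-B^2\big]+O(\theta^2).$$

All four rules give $\mathbb EB=N/2$. The variance of $B$ is $N/4$ under FAS, RMS and MS, and $(2N-1)/4$ under MR. So for every $N\ge2$ and small $\theta$, MR has strictly the smallest variance. By Section 5.2, this also happens for a diffusion.

## 6 Conclusion

The ranking FAS, RMS, MS, MR holds for every event of the success counts and every model, up to a factor that depends only on $N$ and $m$. For $m\le N$, the logarithm of the best such factor lies between $m^2/8-m$ and $12m^2\log^2(N+1)$. For fixed $m$, FAS has the best error exponent among diffuse symmetric rules, in the sense of (7). Under the assumptions of Theorem 3, its advantage is exponential in $N$.

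These results concern small probabilities, and the constants are too large to be informative at moderate $N$. Rules that use the particle states or the genealogy, such as the ordered resampling of Gerber et al. (2019), are outside the comparison. We have not determined the exact logarithmic factors in (5), or whether a smaller factor suffices for tail events of $\bar\gamma$.

## Appendix A. Proofs of the Propositions

### Proof of Proposition 1

For $n=1$ every rule has offspring law $\delta_N$. Let $n\ge2$ and $\alpha=\lfloor N/n\rfloor$. FAS has the offspring law on $\{\alpha,\alpha+1\}$ with mean $N/n$. On the integers, a convex function lies above the line through its values at $\alpha$ and $\alpha+1$. So this law is the smallest in convex order among integer laws with that mean.

For MR, MS and RMS, take $c=0$, $1$ and $\alpha$ respectively, and let

$$\nu_c(j)\propto\rho^j/(j-c)!,\qquad c\le j\le N,$$

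with $\rho$ chosen to give mean $N/n$. If $c=N/n$, take $\nu_c=\delta_c$. These laws are log-concave. Conditioning on the sum gives $c$ copies each plus a multinomial remainder.

If $c>c'$, then $\nu_c/\nu_{c'}$ is log-concave, so $\{\nu_c>\nu_{c'}\}$ is an interval. From a convex $\phi$, subtract an affine function so that the difference is nonpositive on this interval and nonnegative outside it. Equality of the means then gives $\nu_c(\phi)\le\nu_{c'}(\phi)$. This is the standard criterion discussed by Whitt (1985).

Finally, $w=\nu^{*n}$ is log-concave on $\{0,\dots,nN\}$ with mean $N$. Jensen's inequality for the linear interpolation of $\log w$ gives

$$\log w(N)\ge\sum_jw(j)\log w(j)\ge-\log(nN+1)\ge-2\log(N+1).$$

**Q.E.D.**

### Proof of Proposition 2

Consider the branching system with the same mutations, in which each survivor at level $l$ independently receives a number of copies with law $\nu_l$. Let $y_l$ count survivors and $z_l$ count copies at level $l$. By independence, $u_k(x)$ is the generating function of the descendants of one copy at $x$, and $\Phi$ is that of one initial particle.

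The coefficient in (2) is thus the probability that this system makes $N$ copies at levels $k,\dots,m-1$ and has $s_l$ survivors at each level $l>k$. On that event, each splitting transition of the IPS is the branching transition divided by $c_l$, and the mutation transitions agree. This gives (2). Starting from the initial sample gives (3). **Q.E.D.**

### Proof of Proposition 3

Write $f\preceq g$ if $[z^u]f\le[z^u]g$ for all $u\le t$. This relation is preserved by averaging and by multiplication with a series having nonnegative coefficients.

*Step 1: a coefficientwise inequality of arithmetic and geometric means.* For series $a_i,b_i$ with nonnegative coefficients, we claim that

$$\prod_{i=1}^na_ib_i\preceq V\prod_{i=1}^n\Big(\frac{a_i+b_i}2\Big)^2 .\tag{19}$$

Let $J$ be a uniformly random subset of $\{1,\dots,n\}$, and let $G_J=\prod_{i\in J}a_i\prod_{i\notin J}b_i$. Then

$$G_JG_{J^c}=\prod_ia_ib_i,\qquad \mathbb EG_J=\mathbb EG_{J^c}=\prod_i\frac{a_i+b_i}2 .$$

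For each of the $V$ indices $u\le t$, put $Y_u=[z^u]G_J$ and $Z_u=[z^{t-u}]G_{J^c}$. The sum $\sum_uY_uZ_u$ is the deterministic number $C=[z^t]\prod_ia_ib_i$. Subadditivity of the square root and two applications of the Cauchy–Schwarz inequality give

$$\sqrt C\le\mathbb E\sum_u\sqrt{Y_uZ_u}\le\sum_u\sqrt{\mathbb EY_u\,\mathbb EZ_u}\le\Big(V\sum_u\mathbb EY_u\,\mathbb EZ_u\Big)^{1/2}.$$

This is (19) at the coefficient $t$. At a smaller index, the same argument gives a factor at most $V$.

*Step 2: a martingale from $\nu$ to $\nu'$.* By Strassen (1965), $\nu\le_{cx}\nu'$ implies that there are $X_0\sim\nu$ and $X'\sim\nu'$ with $\mathbb E[X'\mid X_0]=X_0$. Every finitely supported law is a mixture of laws on at most two points with the same mean.

We can therefore find a random triple $(X^-,X_0,X^+)$ in $\{0,\dots,N\}^3$ with two properties. First, either $X^-=X_0=X^+$ or $X^-<X_0<X^+$. Second, the variable with values in $\{X^-,X^+\}$ and conditional mean $X_0$ has law $\nu'$.

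Given the triple, run a lazy version of the gambler's bold play:

$$X_{l+1}=X_l+d_l\sigma_l,\qquad d_l=\min(X_l-X^-,\,X^+-X_l).$$

Here the $\sigma_l$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. At each step, this bounded martingale is absorbed in $\{X^-,X^+\}$ with probability at least $\frac14$. Its limit $X_\infty$ thus has law $\nu'$.

Let $\nu^{(l)}$ be the law of $X_l$. For any series $g$,

$$\mathbb E\big[g^{X_{l+1}}\mid X^-,X_l,X^+\big]=g^{X_l-d_l}\Big(\frac{1+g^{d_l}}2\Big)^2 .$$

Take $n$ independent copies of the martingale. Apply (19) with $a_i=1$ and $b_i=g_i^{d_l^i}$, multiply by $\prod_ig_i^{X_l^i-d_l^i}$, and take expectations. This gives

$$\prod_i\hat\nu^{(l)}(g_i)\preceq V\prod_i\hat\nu^{(l+1)}(g_i).\tag{20}$$

*Step 3: stopping after $\ell$ steps.* We have

$$\nu^{(\ell)}(j)\le\nu'(j)+(3/4)^\ell\,P(X^-<j<X^+).$$

When $X^-<X^+$, each endpoint is the limit with conditional probability at least $1/N$. If $j$ is at or above a mode of $\nu'$, it follows that

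$$P(X^-<j<X^+)\le N\,P(X_\infty>j)\le N^2\nu'(j).$$

Below the mode, the same bound follows from $P(X_\infty<j)$. Since $(3/4)^\ell\le N^{-3}$, we obtain $\nu^{(\ell)}\le(1+1/N)\nu'$. Iterating (20) and using $(1+1/N)^n\le e$ proves (4). **Q.E.D.**

### Proof of Proposition 4

Write $N=\alpha n+r$ with $0\le r<n$, and let $J$ be the set of the $r$ indices with $K_i^1=\alpha+1$. Draw a multiset $\lambda$ of $n$ integers according to $R$.

The $r$ smallest elements of $\lambda$ sum to at most $r(\alpha+1)$. The $r$ largest sum to at least $r(\alpha+1)$, because either all of them exceed $\alpha$, or all the other elements are at most $\alpha$.

Pass from the first selection to the second by exchanging one element at a time. Randomize between two consecutive selections so that the selected sum has mean exactly $r(\alpha+1)$. Place the selected elements on $J$ and the others on $J^c$, both in uniformly random order. This map is equivariant, and $\mathbb E[K\mid K^1,\lambda]=K^1$.

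For a uniform permutation $\sigma$ of $n'\ge2$ indices, Hoeffding (1951) gives

$$\operatorname{Var}\sum_i\lambda_{\sigma(i)}\phi_i=\frac1{n'-1}\sum_i(\lambda_i-\bar\lambda)^2\sum_i(\phi_i-\bar\phi)^2\le2\sum_i\lambda_i^2 .$$

Given the selection, the two groups together therefore contribute a variance of at most $2\sum_i\lambda_i^2$. The two possible selections give conditional means that differ by at most $2\max_i\lambda_i$, which adds at most $\max_i\lambda_i^2$. Averaging over $\lambda$ completes the proof. **Q.E.D.**

## References

- Bhattacharya RN, Ranga Rao R (1976) Normal approximation and asymptotic expansions. Wiley, New York
- Cérou F, Del Moral P, Le Gland F, Lezaud P (2006) Genetic genealogical models in rare event analysis. *ALEA Lat Am J Probab Math Stat* 1:181–203
- Chopin N (2004) Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann Stat* 32:2385–2411
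- Del Moral P, Guionnet A (1998) Large deviations for interacting particle systems: applications to non-linear filtering. *Stoch Process Appl* 78:69–95
- Douc R, Cappé O, Moulines E (2005) Comparison of resampling schemes for particle filtering. arXiv:cs/0507025
- Dümbgen L, Wellner JA (2020) The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444
- Dupuis P, Ellis RS (1997) A weak convergence approach to the theory of large deviations. Wiley, New York
- Garvels MJJ (2000) The splitting method in rare event simulation. PhD thesis, University of Twente
- Gerber M, Chopin N, Whiteley N (2019) Negative association, ordering and convergence of resampling methods. *Ann Stat* 47:2236–2260
- Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv:2408.09341
- Hoeffding W (1951) A combinatorial central limit theorem. *Ann Math Stat* 22:558–566
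- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J Am Stat Assoc* 58:13–30
- Karlin S, McGregor J (1964) Direct product branching processes and related Markov chains. *Proc Natl Acad Sci USA* 51:598–602
- Ma H, Blom HAP (2022) Random assignment versus fixed assignment in multilevel importance splitting for estimating stochastic reach probabilities. *Methodol Comput Appl Probab* 24
- Pemantle R, Peres Y (1994) Domination between trees and application to an explosion problem. *Ann Probab* 22:180–194
- Strassen V (1965) The existence of probability measures with given marginals. *Ann Math Stat* 36:423–439
- Webber RJ (2019) Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583
- Whitt W (1985) Uniform conditional variability ordering of probability distributions. *J Appl Probab* 22:619–633
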